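# A short computer-free proof of a cutting plane theorem of Köppe and Zhou

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using a linear change of coordinates and a doubling argument, we give a short, self-contained proof that Köppe and Zhou's `kzh_3_slope_param_extreme_1` functions are extreme in the Gomory–Johnson model.

## 1 Introduction

Since the work of Gomory and Johnson [4], extreme functions have been a main source of strong cutting planes for general integer programs. Such functions are easy to draw but often tedious to certify. The usual subadditivity test locates every sum and difference of two breakpoints among the pieces of the function. In a parametric family these locations change with the parameters, and the cases multiply.

Köppe and Zhou [7] handed this case analysis to a computer. They discovered a three-parameter family, `kzh_3_slope_param_extreme_1`, whose extremality is the new theorem stated in their paper [7, Theorem 8.1]. Their proof runs an extremality test symbolically, records the semialgebraic cell on which the run remains valid, and searches for neighboring cells. The union of the cells is then identified by inspection. As they point out, the proof relies on the correctness of the software. We know of no other proof for the whole family. *Can the theorem be proved without a cell decomposition?*

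We show that it can. Subadditivity follows from two short cases, which are the same for all parameter values. Extremality follows from a four-line lemma on bounded functions. The proof uses no computer and no external theorem.

The closest earlier proof by hand concerns the subfamily $b=0$. This is the `drlm_backward_3_slope` family of Dey, Richard, Li, and Miller [3], treated for real parameters in [6, Theorem 4.1]. That proof leaves subadditivity to the reader and applies a version of the Interval Lemma to three additive regions. Our Section 5 uses counterparts of these regions and follows the standard perturbation approach [2, Section 2.3]. The change of coordinates is the passage to superadditive lifting functions used by Richard, Li, and Miller [8]. Our contribution is a direct argument for the full family, including its subadditivity.

## 2 The Gomory–Johnson model

Fix $f\in(0,1)$. A *solution* of the single-row infinite group problem is a finite list $(x_1,\dots,x_k)$ of real numbers, repetitions allowed, such that $\sum_i x_i\equiv f \pmod 1$. A function $\pi\colon\mathbb R\to\mathbb R_+$ is *valid* if every solution satisfies
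$$\sum_i\pi(x_i)\ge 1 .$$
Nonnegativity is part of Gomory and Johnson's definition; see [1] for a discussion. A solution is *tight* for $\pi$ if equality holds.

A valid function $\pi$ is *extreme* if it is not a proper convex combination of two distinct valid functions. Equivalently, $\theta=0$ is the only function for which both $\pi+\theta$ and $\pi-\theta$ are valid. The survey [2] gives further background.

## 3 The cutting-plane theorem

**Theorem 3.1** (reworded from Köppe–Zhou [7, Theorem 8.1 and Appendix A.4]). *Let $f\in(0,1)$ and $a,b\in\mathbb R$ satisfy*
$$a\ge0,\qquad 0\le b\le f,\qquad 3f+4a-b\le1,$$
*and put*
$$v=\frac{f^2+fa-3fb-3ab+b}{f^2+f-3bf}.$$
*Then the function $\pi$ of period $1$ that linearly interpolates the following values is extreme:*
$$
\begin{array}{c|ccccccc}
x&0&f&f+a&\frac{1+f-b}2&\frac{1+f+b}2&1-a&1\\ \hline
\pi(x)&0&1&v&\frac{f-b}{2f}&\frac{f+b}{2f}&1-v&0
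\end{array}
$$

**Remark 3.2.** The statement presupposes that $v$ is defined, which fails only at $(f,a,b)=(\frac12,0,\frac12)$. If $a=0$ and $b<f$, the table assigns two different values to each of $f$ and $1$, so it must be read as describing jumps. The Appendix proves the theorem under that reading too. In all other cases $\pi$ is continuous, and we assume this until the Appendix.

Set
$$D=1+f-3b,\qquad q=b+\frac D4=\frac{1+f+b}4,\qquad c=b+\frac D2=\frac{1+f-b}2 .$$
The hypotheses on $a$ and $b$ become the single chain
$$0\le b\le f\le f+a\le q. \tag{1}$$
In particular $D\ge0$. Since $fD$ is the denominator of $v$, we have $D>0$ and $q<c$. Note also that
$$2c+b=2q+c=1+f. \tag{2}$$

The table shows that $\pi(x)+\pi(f-x)=1$ on $[0,f]$ and $\pi(x)+\pi(1+f-x)=1$ on $[f,1]$. Hence $\pi$ satisfies the *symmetry condition*
$$\pi(x)+\pi(y)=1\quad\text{whenever } x+y\equiv f \pmod 1. \tag{3}$$

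We now change coordinates. Define
$$\phi(x)=x-f\pi(x),$$
so that $\phi(x+1)=\phi(x)+1$. The formula for $v$ can be written as $fv=f+a-(f+a-b)/D$. Evaluating $\phi$ at the breakpoints therefore gives
$$
\phi(x)=\begin{cases}
0&\text{on }[0,f],\\
(x-b)/D&\text{on }[f+a,\,c],\\
1/2&\text{on }[c,\,c+b],\\
(x-2b)/D&\text{on }[c+b,\,1-a].
\end{cases} \tag{4}
$$

**Observation 3.3.**

(i) The function $\phi$ is nondecreasing, and if $a>0$ its largest slope is attained on $[-a,0]$. Indeed, the slopes in (4) are $0$ and $1/D$. The two remaining pieces, $[-a,0]$ and $[f,f+a]$, have slope $(f+a-b)/(aD)\ge1/D$.

(ii) We have $\phi(x)\le(x-b)/D$ on $[f,1-a]$, because by (1) and (4) this holds at the breakpoints.

(iii) A solution with sum $f+n$ satisfies
$$f\Bigl(\sum_i\pi(x_i)-1\Bigr)=n-\sum_i\phi(x_i).$$
Thus $\sum_i\pi(x_i)\ge1$ is equivalent to $\sum_i\phi(x_i)\le n$, and the solution is tight exactly when $\sum_i\phi(x_i)=n$.

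## 4 Proving validity without cells

**Proposition 4.1.** *The function $\pi$ is subadditive and valid.*

*Proof.* Let $x+y+z\equiv f\pmod 1$. By (3), the inequality $\pi(x+y)\le\pi(x)+\pi(y)$ is equivalent to
$$\pi(x)+\pi(y)+\pi(z)\ge1. \tag{5}$$
It is also equivalent to $\phi(x+y)-\phi(y)\ge\phi(x)$. Since (5) is unchanged by permutations and integer shifts of the variables, we may assume $-a\le x\le y\le z<1-a$.

*Case 1: $x\le f$.* We use Observation 3.3(i). If $x\ge0$, monotonicity gives $\phi(x+y)-\phi(y)\ge0=\phi(x)$. If $x<0$ and $\sigma$ is the largest slope of $\phi$, then $\phi(x+y)-\phi(y)\ge\sigma x=\phi(x)$.

*Case 2: $x>f$.* Here $x+y+z=f+n$ with $n\in\{1,2\}$, and we must show that $S=\phi(x)+\phi(y)+\phi(z)$ is at most $n$. If $n=1$, Observation 3.3(ii) gives
$$S\le\frac{1+f-3b}D=1.$$
If $n=2$ and $y\le c+b$, monotonicity gives $S\le\frac12+\frac12+1=2$. If $n=2$ and $y>c+b$, then Observation 3.3(ii) and (4) give
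$$S\le\frac{(x-b)+(y-2b)+(z-2b)}D=2-\frac{f-b}D\le2 .$$

Hence $\pi$ is subadditive. Since it is bounded, letting $k\to\infty$ in $\pi(x)\ge\pi(kx)/k$ shows that $\pi\ge0$. Finally, every solution satisfies $\sum_i\pi(x_i)\ge\pi(\sum_i x_i)=\pi(f)=1$. ∎

## 5 Proving extremality by doubling

The following lemma is a simple variant of Gomory and Johnson's Interval Lemma [5]; see also [2, Section 4]. Its proof uses a familiar device for functional equations.

**Lemma 5.1.** *Let $g\colon[0,1]\to\mathbb R$ be bounded, with $g(1)=0$. Suppose that*
$$g(r)+g(s)+g(t)=0\quad\text{for all } r,s,t\ge0 \text{ with } r+s+t=1. \tag{6}$$
*Then $g=0$.*

*Proof.* Let $M=\sup|g|$. The triple $(0,0,1)$ gives $g(0)=0$. For $0\le t\le\frac12$, the triples $(0,t,1-t)$ and $(t,t,1-2t)$ then give
$$|g(1-t)|=|g(t)|=\tfrac12|g(1-2t)|\le M/2.$$
So $M\le M/2$, and $M=0$. ∎

*Proof of Theorem 3.1.* By Proposition 4.1, $\pi$ is valid. Suppose that $\pi+\theta$ and $\pi-\theta$ are valid. Then $|\theta|\le\pi$, so $\theta$ is bounded, and every solution satisfies
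$$\Bigl|\sum_i\theta(x_i)\Bigr|\le\sum_i\pi(x_i)-1. \tag{7}$$
Thus *$\theta$ sums to zero over every solution that is tight for $\pi$*. In particular $\theta(f)=0$, and by (3),
$$\theta(x)+\theta(y)=0\quad\text{whenever }x+y\equiv f\pmod 1. \tag{8}$$

We show that $\theta$ vanishes on four intervals in turn. Throughout, $r,s,t$ range over nonnegative numbers with sum $1$. In Steps 1–3, tightness is read off from (4) and Observation 3.3(iii).

*Step 1: $[0,f]$.* The solutions $(rf,sf,tf)$ are tight. Lemma 5.1, applied to $g(t)=\theta(tf)$, gives $\theta=0$ on $[0,f]$.

*Step 2: $[c,c+b]$.* Let $0\le u\le b$, so that $u\in[0,f]$. The solution $(c,\,u,\,c+b-u)$ has sum $1+f$ and $\phi$-values $\frac12,0,\frac12$, so it is tight. By Step 1, $\theta(c+b-u)=-\theta(c)$. Taking $u=b$ gives $\theta(c)=0$, and hence $\theta=0$ on $[c,c+b]$.

*Step 3: $[f+a,c]$.* Any three points of this interval with sum $1+f$ form a tight solution, since their $\phi$-values add up to $(1+f-3b)/D=1$. By (1) and (2), the function
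$$g(t)=\theta\bigl(q+t(c-q)\bigr)$$
therefore satisfies (6). As $g(1)=\theta(c)=0$, Lemma 5.1 gives $\theta=0$ on $[q,c]$. If $x\in[f+a,q]$, then $q\le 2q-x\le2q-b=c$. The tight solution $(x,\,2q-x,\,c)$ now gives $\theta(x)=0$.

*Step 4: $[-a,0]$.* By (8) and Step 3, $\theta(-a)=-\theta(f+a)=0$. Since $\pi$ is linear on $[-a,0]$, the $\pi$-values of the solution $(-ra,-sa,-ta,f+a)$ add up to $\pi(-a)+\pi(f+a)=1$. Lemma 5.1, applied to $g(t)=\theta(-ta)$, gives $\theta=0$ on $[-a,0]$.

By (8), Steps 4 and 3 also give $\theta=0$ on $[f,f+a]$ and $[c+b,1-a]$, respectively. So $\theta$ vanishes on $[-a,1-a]$. This interval has length $1$, and one more use of (8) gives $\theta=0$ on $\mathbb R$. ∎

**Remark 5.2.** The same proof shows that the continuous function $\pi$ is a *facet* in the sense of [5]: any valid function $\pi'$ that is tight on all tight solutions of $\pi$ equals $\pi$. Indeed, $\pi'$ inherits (3), so $0\le\pi'\le1$. Thus $\theta=\pi'-\pi$ is bounded and sums to zero over every tight solution, which is all that we used.

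## A Appendix: The discontinuous functions with $a=0$ and $b<f$

Here we read the table as $\pi(f)=1$ and $\pi(1)=0$, with one-sided limits $\pi(f^+)=v$ and $\pi(1^-)=1-v$. The symmetry condition (3) still holds. Formula (4) holds with its second and fourth intervals replaced by $(f,c]$ and $[c+b,1)$.

The function $\phi$ is still nondecreasing, since its jumps equal $(f-b)/D>0$. The bound of Observation 3.3(ii) holds on $(f,1)$. The proof of Proposition 4.1 therefore applies unchanged, with the subcase $x<0$ now empty.

In the extremality proof, Steps 1 and 2 are unchanged and Step 4 is not needed. By (8), it remains to show that $\theta=0$ on $(f,c]$. If $q>f$, Step 3 does this with $(f,c]$ in place of $[f+a,c]$.

If $q=f$, Step 3 gives (6) for $g(t)=\theta(f+t(c-f))$ only when $r,s,t>0$. We extend it by a standard continuity argument (cf. [2, Lemma 2.11]). Let $f<x<y\le c$ with $y-x\le f$. Applying (7) to $(x,\,y-x,\,f-y)$ and using Step 1 and (8), we obtain
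$$|\theta(x)-\theta(y)|\le\pi(x)+\pi(y-x)-\pi(y)=\frac{y-x}{fD}.$$
Thus $g$ is continuous on $(0,1]$. As $t\downarrow0$,
$$2g(t)=-g(1-2t)\longrightarrow-g(1)=0,$$
and $g(0)=\theta(f)=0$. Hence $g$ is continuous on $[0,1]$, so (6) holds for all $r,s,t\ge0$ with sum $1$. Lemma 5.1 gives $g=0$, and $\pi$ is extreme. ∎
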